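\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sch}{\mathcal S}

\begin{document}
\title{One-Sided Representations with Exactly $q$ Shocks\\ for the Generalised Dynamic Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a Generalised Dynamic Factor Model with $q$ shocks can be represented, up to any prescribed error, by exactly $q$ shocks that are computed from current and past observations and are loaded causally by all but a bounded number of series. No rationality or minimum phase condition is needed, and the bound depends neither on the size of the panel nor on the shape of its filters. The same shocks forecast every common component as well as any well-diversified linear forecast. Neither the error nor the exceptional series can be dispensed with.
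\end{abstract}

\section{Introduction}

The Generalised Dynamic Factor Model (GDFM) of \citet{FHLR00} and \citet{FL01} rests on a representation theorem: if exactly $q$ spectral eigenvalues of a panel diverge, then its comovements are generated by $q$ common shocks. That theorem does not distinguish the past from the future. The shocks are obtained from dynamic principal components \citep{Br81}, which use leads of the data, and they reach the variables through filters that use leads of the shocks. Forecasting and impulse response analysis need both steps to be one-sided.

\citet{Ge25} argues that two-sidedness is merely a choice of representation. He proves that the Wold innovations of a purely non-deterministic (PND) common component lie in the span of current and past observations, provided that the loadings can be arranged in infinitely many blocks with uniformly bounded causal left inverses. Some such proviso is needed for this conclusion. We exhibit a PND model in which no non-zero common variable lies in that span. Hence the Wold innovations cannot serve in general, and it is not clear whether any $q$ shocks can.

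This paper shows that they can, up to an arbitrarily small error. The only assumption we add to the GDFM is an integrability bound on the individual spectra. The $q$ shocks we construct are nearly measurable in real time, they are nearly causal for all but $N$ series, and their past contains nearly everything that cross-sectional averaging can reveal about the future of the common component. The number $N$ does not grow with the panel. This uniformity is essential, since a statement that only allows ``finitely many exceptions'' says nothing about a finite data set. As a consequence, $q$ one-sided dynamic principal components estimate the common component consistently, even when it has an infinite-dimensional factor space or is not PND.

Section \ref{sec:idea} describes the result and its proof. Section \ref{sec:setup} contains notation and assumptions, and Section \ref{sec:limits} shows by examples what cannot be achieved. Section \ref{sec:rank} proves the analytic result on which everything depends (Theorem \ref{thm:rank}). Section \ref{sec:main} derives the representation (Theorem \ref{thm:main}) and its consequences for estimation. Section \ref{sec:concl} concludes. Classical facts are collected in the appendix.

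\subsection{The Main Result and Idea of the Proof}\label{sec:idea}

Write the GDFM as
\begin{equation}\label{eq:gdfm}
y_{it}=\chi_{it}+\xi_{it}=k_i(L)u_t+\xi_{it},\qquad u_t\sim WN(I_q),\quad i\in\mathbb N,\ t\in\mathbb Z,
\end{equation}
with two-sided filters $k_i(L)$. A filter $U(L)$ with real coefficients and unitary transfer function will be called a \emph{rotation}. Every rotation gives an equivalent representation
\begin{equation}\label{eq:rot}
\tilde u_t=U(L)u_t\sim WN(I_q),\qquad
\chi_{it}=(k_iU^*)(L)\tilde u_t=\sum_{j\in\mathbb Z}\tilde K_i(j)\tilde u_{t-j}.
\end{equation}
We prove that for every $\epsilon>0$ there is an $N$ such that every sufficiently large panel $y^n_t=(y_{1t},\dots,y_{nt})'$ admits a rotation and a causal $q\times n$ filter $a(L)$ with
\[
\E|\tilde u_t-a(L)y_t^n|^2\le\epsilon^2,\qquad
\sum_{j<0}|\tilde K_i(j)|^2\le\epsilon^2\quad\text{for all but $N$ indices } i\le n .
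\]
If the common component is PND, one rotation serves the whole infinite panel.

Previous one-sided representations impose structure on the loadings. \citet{FHLR05} use a finite-dimensional factor space. \citet{FL11}, \citet{FHLZ15,FHLZ17} and \citet{BHLZ24} use generic rational loadings, building on \citet{AD08}. \citet{Ge24} requires the shocks to be recoverable from the past of finitely many static factors, and \citet{Ge25} replaces rationality by the block condition mentioned above. \citet{PSY19} define one-sided dynamic principal components and prove consistency for one factor loaded with finitely many lags. Without such structure the available $q$-shock method is two-sided; see \citet{BH24} for a survey and \citet{WH26} for a recent analysis.

Our proof keeps the order of operations of \citet{FHLZ15} and \citet{Ge25}: invert causally, then aggregate. Instead of inverting blocks of loadings, we invert the Wold factor $G_\lambda$ of $f_\chi^n+\lambda I$, which is always possible. For two noise levels $\lambda\ll\Lambda$, the filter $W=G_\Lambda^{-1}G_\lambda$ is a causal contraction, and all but $q$ of its singular values equal $\sqrt{\lambda/\Lambda}$. Suppose that
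\begin{equation}\label{eq:BA}
W\approx BA,\qquad B\ (n\times q)\ \text{ and }\ A\ (q\times n)\ \text{ causal contractions}.
\end{equation}
Then $AG_\lambda^{-1}$ extracts $q$ shocks from the past of the data, and $B$ yields their causal loadings.

The difficulty is \eqref{eq:BA}. Truncating the singular value decomposition destroys causality, and restoring causality by projection destroys the rank. We show that both can be had at once, with an error that does not depend on $n$. If $W(0)$ is not too small, a prediction argument splits off one shock and we use induction on $q$. Otherwise we cut the frequencies into bands, each at the first resolution at which $W$ ceases to be small. On each band $W$ contains a long delay. We give half of this delay to $B$ and half to $A$, and this allows the bands to be glued together causally.

The decomposition into bands is a stopping-time argument in the manner of \citet{Ca62}; see \citet{Ga07}. The problem is akin to the approximation of unimodular functions by quotients of inner functions \citep{DR69,Bo86}, although we do not use those results.

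\section{General Setup}\label{sec:setup}

\subsection{Notation}

Let $m$ be normalised Lebesgue measure on the unit circle $\T$. We identify a filter $F(L)$ with its transfer function $F(z)$, $z=e^{-\iota\theta}$, and normalise spectral densities so that they integrate to the variance with respect to $m$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, $|\cdot|_F$ for the Frobenius norm, and $\|F\|_r=(\int|F|^r dm)^{1/r}$. For a random vector, $\|x\|^2=\E|x|^2$. The $j$-th largest singular value and eigenvalue are $\sigma_j$ and $\mu_j$; they are zero if $j$ exceeds the dimension. The closed span of $\{y_{is}:i\in\mathbb N,\,s\le t\}$ is $\HH_t(y)$.

The Hardy space $H^r$ consists of the causal filters in $L^r$, extended analytically to the unit disc. The projection $P_+$ keeps the coefficients at lags $j\ge0$, and $P_-=I-P_+$. A filter is \emph{real} if its coefficients are real, that is, $F(\bar z)=\overline{F(z)}$. Let $\Sch$ be the class of $W\in H^\infty$, of any finite size, with $\|W\|_\infty\le1$. Let $\Sch_q$ be the subclass of functions of rank at most $q$ almost everywhere. By Fact \ref{f:io}, these are exactly the products $BA$ with $B,A\in\Sch$, where $B$ has $q$ columns. Put
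\[
d_q(F)=\inf\{\|F-V\|_1:V\in\Sch_q\}.
\]

\subsection{The Generalised Dynamic Factor Model}

\begin{assumption}[$q$-Dynamic Factor Structure]\label{A1}
The real, zero-mean, weakly stationary process $(y_{it})$ satisfies \eqref{eq:gdfm} with real $1\times q$ filters $k_i\in L^2$, and $(u_t)$ is orthogonal to $(\xi_{it})$ at all leads and lags. The spectral densities satisfy $\mu_q(f_\chi^n)\to\infty$ a.e., and $f_\xi^n\le\kappa I_n$ a.e.\ for all $n$ and some $\kappa\ge1$.
\end{assumption}

By \citet{FL01}, this is the usual eigenvalue definition of the model. With $k^n=(k_1',\dots,k_n')'$ we have $f_\chi^n=k^n(k^n)^*$.

\begin{assumption}[Integrable Spectra]\label{A2}
There are $p\in(2,\infty)$ and $M<\infty$ such that $\|k_i\|_p\le M$ for all $i$.
\end{assumption}

This restricts only the individual spectral densities $|k_i|^2$. It holds if they are uniformly bounded, and also under long memory, $|k_i(z)|\le C|1-z|^{-d}$ with $d<1/2$. It places no restriction on zeros, smoothness or phases. The next assumption is used only to pass from finite to infinite panels. It is implied by the PND assumption of \citet{Ge25}.

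\begin{assumption}[Causal Common Component]\label{A3}
The shocks $(u_t)$ can be chosen so that $k_i\in H^2$ for all $i$.
\end{assumption}

\section{The Limits of Exact One-Sidedness}\label{sec:limits}

Let $q=1$, let $(\xi_{it})$ be orthonormal white noise, and consider
\begin{align}
y_{it}&=u_{t-i}+\xi_{it},\label{ex:lag}\\
y_{it}&=u_{t+i}+\xi_{it}.\label{ex:lead}
\end{align}
Both satisfy A\ref{A1} and A\ref{A2}. The second is, up to a shift, the purely deterministic example of \citet{Ge25}, and the first is its mirror image.

\begin{itemize}
\item In \eqref{ex:lag} the common component is PND. By time $t$, the shock $u_{t-j}$ has been observed with noise exactly $\max(j,0)$ times, and observations of different shocks are orthogonal. Therefore
\begin{equation}\label{eq:exdist}
\dist\Big(\sum_j g_ju_{t-j},\ \HH_t(y)\Big)^2=\sum_j\frac{g_j^2}{1+\max(j,0)} .
\end{equation}
No non-zero common variable lies in $\HH_t(y)$, so the error $\epsilon$ cannot be zero. Taking $g_j=1\{j=i\}$ shows that at least $\epsilon^{-2}-2$ common components are farther than $\epsilon$ from $\HH_t(y)$, so exceptions must be allowed. Static principal components are of no help, because $\E[y^n_t y^{n\prime}_t]=2I_n$.
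\item In \eqref{ex:lead}, every fixed rotation gives $\sum_{j<0}|\tilde K_i(j)|^2=\|P_-(z^{-i}\bar U)\|_2^2\to1$ as $i\to\infty$. Without A\ref{A3}, the rotation must therefore be allowed to depend on $n$.
\end{itemize}

In these examples the remedy is to re-date the shock. In general the required shift varies with the frequency, on arbitrarily fine scales, and with the direction in the space of shocks.

\section{Causal Filters of Almost Deficient Rank}\label{sec:rank}

\begin{theorem}\label{thm:rank}
For every integer $q\ge0$ and every $\epsilon>0$ there is $\delta=\delta(q,\epsilon)\in(0,1]$ with the following property. If $W\in\Sch$, of any size, satisfies $\int\sigma_{q+1}(W)\,dm\le\delta$, then there is $V\in\Sch_q$ with $\|W-V\|_1\le\epsilon$. If $W$ is real, $V$ can be chosen real.
\end{theorem}

For $q=0$, take $V=0$. We argue by induction on $q$, using four lemmas. The first is the classical truncation by an outer function.

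\begin{lemma}\label{l:clip}
\begin{itemize}
\item[(a)] If $\|F\|_\infty\le1$, $H\in H^1$ and $\|F-H\|_1\le\eta$, there is a scalar $h\in H^\infty$ with $hH\in\Sch$ and $\|F-hH\|_1\le3\sqrt\eta$.
\item[(b)] Let $F_1$ have $q$ columns and $F_2$ have $q$ rows. If $\|F_j\|_\infty\le1$ and each $F_j$ is within $L^1$-distance $\eta$ of a function in $H^1$, then $\|F_1F_2-V\|_1\le6\sqrt\eta$ for some $V\in\Sch_q$.
\end{itemize}
For real data, $h$ and $V$ can be chosen real.
\end{lemma}

\begin{proof}
(a) Let $h$ be outer with $|h|=1/\max(1,|H|)$ and $h(0)>0$. Then $hH\in\Sch$, and we may assume $\eta\le1$. Since $\log^+|H|\le|F-H|$, we have $h(0)\ge e^{-\eta}\ge1-\eta$. Hence $\|1-h\|_2^2\le2-2h(0)\le2\eta$. Now use $|F-hH|\le|1-h|+|F-H|$.

(b) Apply (a) to each factor. If $F_j$ is real, first replace its approximant $H$ by $(H(z)+\overline{H(\bar z)})/2$.
\end{proof}

The second lemma says that a delay can be removed without raising the rank.

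\begin{lemma}\label{l:delay}
For all $q,J\ge1$ and $\epsilon>0$ there is $\eta>0$ with the following property. If $W\in\Sch$, $d_q(W)\le\eta$, and the first $J$ Taylor coefficients of $W$ have norm at most $\eta$, then $d_q(z^{-J}W)\le\epsilon$.
\end{lemma}

\begin{proof}
Let $V=BA\in\Sch_q$ and $s=|V(0)|$. We claim that $d_q(\bar zV)\le6s^{1/4}$. This is clear if $s=0$. Otherwise let $\Pi$ be the spectral projection of $B(0)^*B(0)$ for the interval $[0,s]$, and let $\Pi^\perp=I_q-\Pi$. Then $|B(0)\Pi|\le\sqrt s$. Also $|B(0)x|^2\ge s|\Pi^\perp x|^2$ for all $x$, so $|\Pi^\perp A(0)|\le\sqrt s$. Write
\[
\bar zV=\big[B(\bar z\Pi+\Pi^\perp)\big]\big[(\Pi+\bar z\Pi^\perp)A\big].
\]
Both factors are contractions on $\T$. Their non-causal parts are $\bar zB(0)\Pi$ and $\bar z\Pi^\perp A(0)$. Lemma \ref{l:clip}(b) proves the claim.

For $F\in L^1$ we have $|V(0)|\le\|F-V\|_1+|\int F\,dm|$, and so
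\[
d_q(\bar zF)\le d_q(F)+6\Big(d_q(F)+\Big|\int F\,dm\Big|\Big)^{1/4}.
\]
Apply this successively to $F=z^{-j}W$, $j=0,\dots,J-1$.
\end{proof}

The third lemma is the induction step when the impact matrix $W(0)$ is not small.

\begin{lemma}\label{l:peel}
Suppose that Theorem \ref{thm:rank} holds for $q-1$. For all $\gamma,\eta\in(0,1)$ there is $\delta'>0$ with the following property. If $W\in\Sch$, $|W(0)|\ge\gamma$ and $\int\sigma_{q+1}(W)\,dm\le\delta'$, then $\|W-V\|_1\le\eta$ for some $V\in\Sch_q$, which is real if $W$ is real.
\end{lemma}

\begin{proof}
We may assume that $W$ has more than $q$ rows. For $0<\lambda\le1$, factor $WW^*+\lambda I=G_\lambda G_\lambda^*$ as in Fact \ref{f:sf}. Choose a unit vector $x$ with $|x^*W(0)|\ge\gamma$, and put
\[
e(\lambda)=\min\big\{\|cW\|_2^2+\lambda\|c\|_2^2:\ c\in H^\infty,\ c(0)=x^*\big\}.
\]
The objective equals $\|cG_\lambda\|_2^2$. Hence $e(\lambda)=|x^*G_\lambda(0)|^2$, and the minimum is attained at $c_\lambda=x^*G_\lambda(0)G_\lambda^{-1}$. Since $\|cW\|_2\ge|x^*W(0)|$ and $c=x^*$ is admissible, $\gamma^2\le e(\lambda)\le2$.

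Let $\tau(\lambda)=\lambda\|c_\lambda\|_2^2/e(\lambda)$ be the share of noise in this prediction error. Using $c_\lambda$ as a competitor at level $\lambda/2$ gives $e(\lambda/2)\le e(\lambda)(1-\tau(\lambda)/2)$. So for every $K\ge1$ there is $\lambda\in\{1,2^{-1},\dots,2^{1-K}\}$ with
\[
\tau(\lambda)\le 2K^{-1}\log(2/\gamma^2).
\]
Fix this $\lambda$ and write
\[
G=G_\lambda,\qquad v^*=x^*G(0)/\sqrt{e(\lambda)},\qquad \Theta=G^{-1}W,\qquad \Theta_1=(I-vv^*)\Theta .
\]
Then $|v|=1$ and $\Theta,\Theta_1\in\Sch$. From $\Theta\Theta^*+\lambda G^{-1}(G^{-1})^*=I$ we obtain
\[
\int(1-|v^*\Theta|^2)\,dm=\lambda\|v^*G^{-1}\|_2^2=\tau(\lambda).
\]

At a given point of $\T$, let $s=\sigma_{q+1}(\Theta)\le2^{K/2}\sigma_{q+1}(W)$, and let $\Pi$ be the projection onto $q$ leading eigenvectors of $\Theta\Theta^*$. Then $|(I-\Pi)\Theta|\le s$ and $|v^*\Theta|^2\le|\Pi v|^2+s^2$. The $q$-th singular value of $(I-vv^*)\Pi$ is $(1-|\Pi v|^2)^{1/2}$. Therefore
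\[
\sigma_q(\Theta_1)\le(1-|\Pi v|^2)^{1/2}+s\le(1-|v^*\Theta|^2)^{1/2}+2s,
\]
and integration gives
\[
\int\sigma_q(\Theta_1)\,dm\le\big(2K^{-1}\log(2/\gamma^2)\big)^{1/2}+2^{1+K/2}\delta' .
\]
Choose $K$, and then $\delta'$, so that the right side is at most $\delta(q-1,\eta^2/16)$. There is then $V_1\in\Sch_{q-1}$ with $\|\Theta_1-V_1\|_1\le\eta^2/16$. The function $H=G(vv^*\Theta+V_1)\in H^\infty$ has rank at most $q$, and $\|W-H\|_1\le\sqrt2\,\eta^2/16$. Lemma \ref{l:clip}(a) gives $V=hH$. If $W$ is real, every object in this proof can be taken real.
\end{proof}

We now introduce the frequency bands. Dyadic arcs $I$ are obtained from $\T$ by repeated bisection, starting with the upper and lower half circles. To each arc attach the box
\[
Q_I=\{\varrho\zeta:\ \zeta\in\operatorname{closure}(I),\ 1-m(I)\le\varrho\le1-m(I)/2\}.
\]
In particular $Q_\T=\{|z|\le1/2\}$. For $|w|<1$ let $\beta_w(z)=(z-w)/(1-\bar wz)$. Then $\beta_w'(z)=(1-|w|^2)/(1-\bar wz)^2$, the function $|\beta_w'|$ is the Poisson kernel at $w$, and
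\begin{equation}\label{eq:cov}
\int F\circ\beta_w^{-1}\,dm=\int F\,|\beta_w'|\,dm .
\end{equation}
In the rest of this section $C$ denotes absolute constants. If $I\ne\T$, $w\in Q_I$ and $z\in I$, then
\begin{equation}\label{eq:geom}
|1-\bar wz|\le Cm(I),\qquad 1-|w|\ge m(I)/2,\qquad |\beta_w'(z)|\ge\frac1{Cm(I)} .
\end{equation}
The box $Q_{I'}$ of the parent arc $I'$ contains an open disc of radius $m(I)/2$, and the last bound in \eqref{eq:geom} also holds at the centre of that disc. By Koebe's quarter theorem,
\begin{equation}\label{eq:koebe}
\beta_w(Q_{I'})\text{ contains a disc of radius }r_0,
\end{equation}
where $r_0>0$ is an absolute constant.

The fourth lemma says that an ideal band-pass filter is almost causal after a long delay adapted to the band.

\begin{lemma}\label{l:band}
If $I\ne\T$, $w\in Q_I$ and $J\ge1$, there is $g\in H^1$ with $\|1_I\beta_w^J-g\|_1\le Cm(I)J^{-1/2}$.
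\end{lemma}

\begin{proof}
Define $f$ on $\T$ by $f\circ\beta_w=1_I/\beta_w'$. By \eqref{eq:geom}, on $I$ the function $1/\beta_w'=(1-\bar wz)^2/(1-|w|^2)$ is bounded by $Cm(I)$ and has derivative bounded by $C$. Total variation is unchanged by reparametrisation, so $f$ has total variation at most $Cm(I)$. Its $j$-th Fourier coefficient is thus at most $Cm(I)/|j|$ in modulus, and $\|P_-(z^Jf)\|_2\le Cm(I)J^{-1/2}$. The map $F\mapsto(F\circ\beta_w)\beta_w'$ is an isometry of $L^1$ that preserves $H^1$ and sends $z^Jf$ to $1_I\beta_w^J$. Let $g$ be the image of $P_+(z^Jf)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Assume the theorem for $q-1$, and let $\epsilon\in(0,1)$. It suffices to obtain the error $C\epsilon$. Choose constants in the following order.
\begin{enumerate}
\item Take $J\ge\epsilon^{-4}$.
\item Take $\eta\le\epsilon$ as in Lemma \ref{l:delay} for $(q,2J,\epsilon)$.
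\item Take $\gamma\le\epsilon$ such that a function in $\Sch$ that is bounded by $\gamma$ on a disc of radius $r_0$ has its first $2J$ Taylor coefficients bounded by $\eta$ (Fact \ref{f:montel}).
\item Take $\gamma'\le\gamma$ such that a function in $\Sch$ that is bounded by $\gamma'$ on $[-1/2,1/2]$ is bounded by $\gamma$ on $Q_\T$ (Fact \ref{f:montel}).
\item Take $\delta'\le1$ as in Lemma \ref{l:peel} for $(\gamma',\eta)$, and put $\delta=\epsilon\delta'/3$.
\end{enumerate}
None of these depends on the size of $W$.

\emph{Case 1: $\max_{Q_\T}|W|>\gamma$.} There is $w\in[-1/2,1/2]$ with $|W(w)|>\gamma'$. On $\T$ we have $1/3\le|\beta_w'|\le3$. By \eqref{eq:cov}, Lemma \ref{l:peel} applies to $W\circ\beta_w^{-1}$. Composing its approximant with $\beta_w$ gives $V\in\Sch_q$ with $\|W-V\|_1\le3\eta$. Since $w$ is real, $V$ is real if $W$ is.

\emph{Case 2: $\max_{Q_\T}|W|\le\gamma$.} Consider the maximal dyadic arcs $I$ with $\max_{Q_I}|W|>\gamma$. They are disjoint and different from $\T$. If $\zeta$ lies in none of them, then $|W|\le\gamma$ on the whole radius ending at $\zeta$. Thus $|W|\le\epsilon$ a.e.\ outside their union.

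For each of these arcs choose $w_I\in Q_I$ with $|W(w_I)|>\gamma$, and put $\beta_I=\beta_{w_I}$ and $W_I=W\circ\beta_I^{-1}$. Discard $I$ if $\int\sigma_{q+1}(W_I)\,dm>\delta'$. By \eqref{eq:cov}, \eqref{eq:geom} and Fact \ref{f:max}, the discarded arcs have total measure at most $C\delta/\delta'\le C\epsilon$. Let $\mathcal I$ be the family of the remaining arcs.

Let $I\in\mathcal I$. Since $|W_I(0)|>\gamma'$, Lemma \ref{l:peel} gives $d_q(W_I)\le\eta$. By maximality, $|W|\le\gamma$ on $Q_{I'}$. By \eqref{eq:koebe}, the first $2J$ Taylor coefficients of $W_I$ are then bounded by $\eta$. Lemma \ref{l:delay} gives $d_q(z^{-2J}W_I)\le\epsilon$. Composing with $\beta_I$, we find $B_I,A_I\in\Sch$, with $q$ columns and $q$ rows respectively, such that
\[
\int|W-\beta_I^{2J}B_IA_I|\,|\beta_I'|\,dm\le2\epsilon .
\]
By \eqref{eq:geom}, $\int_I|W-\beta_I^{2J}B_IA_I|\,dm\le C\epsilon\,m(I)$.

Now divide the delay between the two factors:
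\[
F_1=\sum_{I\in\mathcal I}1_I\beta_I^JB_I,\qquad F_2=\sum_{I\in\mathcal I}1_I\beta_I^JA_I .
\]
Both are contractions on $\T$. Adding the contributions of $\mathcal I$, of the discarded arcs and of the rest of the circle gives $\|W-F_1F_2\|_1\le C\epsilon$. Let $g_I$ be the functions from Lemma \ref{l:band}. Since $\|g_I\|_1\le Cm(I)$, the series $\sum_Ig_IB_I$ and $\sum_Ig_IA_I$ converge in $H^1$. They are within $CJ^{-1/2}\le C\epsilon^2$ of $F_1$ and $F_2$. Lemma \ref{l:clip}(b) gives $V\in\Sch_q$ with $\|F_1F_2-V\|_1\le C\epsilon$, as required.

If $W$ is real, the family of maximal arcs is symmetric under conjugation, and each arc lies in one half circle. Choose $w_I,B_I,A_I$ for the upper half circle and use their reflections for the lower one. Then $F_1$ and $F_2$ are real, and so is $V$.
\end{proof}

\section{One-Sidedness of the Rotated Shocks}\label{sec:main}

Given a rotation as in \eqref{eq:rot} and a real $q\times n$ filter $a\in H^\infty$, define the one-sided indexes and the forecasts based on them by
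\[
\hat u_t=a(L)y_t^n,\qquad
\hat\chi_{i,t+h|t}=\sum_{j\ge0}\tilde K_i(j+h)\,\hat u_{t-j},\qquad h\ge0 .
\]
The indexes constructed below have bounded spectral density, so the series converges in mean square and belongs to $\HH_t(y)$.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$. There are finite constants $N$ and $\Lambda$, depending only on $(q,\kappa,p,M,\epsilon)$, with the following property. Suppose that A\ref{A1} and A\ref{A2} hold and that
\begin{equation}\label{eq:large}
\int\big(1+\mu_q(f_\chi^n)\big)^{-1}dm\le\Lambda^{-2},
\end{equation}
as is the case for all large $n$. Then there are a rotation $U$ and a real $q\times n$ filter $a\in H^\infty$ such that:
\begin{itemize}
\item[(i)] $\|\tilde u_t-\hat u_t\|\le\epsilon$;
\item[(ii)] for all but at most $N$ indices $i\le n$,
\[
\sum_{j<0}|\tilde K_i(j)|^2\le\epsilon^2\qquad\text{and}\qquad\|\chi_{it}-\hat\chi_{i,t|t}\|\le\epsilon;
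\]
\item[(iii)] for every $i\le n$, every $h\ge0$ and every real $1\times n$ filter $c\in H^\infty$,
\[
\|\chi_{i,t+h}-\hat\chi_{i,t+h|t}\|\le\|\chi_{i,t+h}-c(L)y_t^n\|+\sqrt\Lambda\,\|c\|_2+\epsilon .
\]
\end{itemize}
If A\ref{A3} also holds and $n$ is large enough, the same $U$ and $a$ serve the infinite panel: (ii) holds for all but at most $N$ indices $i\in\mathbb N$, and (iii) holds for all $i\in\mathbb N$ and all competitors $c(L)y_t^{n'}$, for any $n'$.
\end{theorem}

\begin{remark}
The term $\sqrt\Lambda\|c\|_2$ vanishes along averaging sequences in the sense of \citet{FL01}. Part (iii) thus says that, up to $\epsilon$, no causal aggregate of the panel forecasts better than the $q$ indexes, for any series and at any horizon. The term cannot be dropped. In example \eqref{ex:lag}, $y_{1t}$ explains half of the variance of $\chi_{1t}$. By \eqref{eq:exdist}, the past of any rotated shock satisfying (i) explains at most $2\epsilon^2$ of it.
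\end{remark}

We first measure how well a common variable $g(L)u_t$ can be approximated by diversified causal filters. Fix $\Lambda>0$. For a finite set $S\subset\mathbb N$, let $k_S$ be the matrix with rows $k_i$, $i\in S$. For a $1\times q$ function $g\in L^2$, put
\[
\rho_S(g)^2=\inf_{c\in H^\infty}\big\{\|g-ck_S\|_2^2+\Lambda\|c\|_2^2\big\}.
\]
This defines a seminorm, which is bounded by $\|g\|_2$ and decreases as $S$ grows. Write $\rho_n=\rho_{\{1,\dots,n\}}$ and $\rho_\infty=\lim_n\rho_n$. Since $u$ and $\xi$ are orthogonal,
\begin{equation}\label{eq:compete}
\rho_n(g)\le\|g(L)u_t-c(L)y_t^n\|+\sqrt\Lambda\,\|c\|_2\qquad\text{for all }c\in H^\infty .
\end{equation}

The next lemma is classical Wiener filtering. Part (b) is a linear, discrete-time form of the relation between causal filtering error and mutual information \citep{Du70,GSV05}. It does not identify any shocks, because the Wiener filter generally has full rank.

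\begin{lemma}\label{l:wiener}
Factor $k_Sk_S^*+\Lambda I=GG^*$ as in Fact \ref{f:sf}, and put $\Phi=G^{-1}k_S$ and $s=\#S$. Then $I-\Phi^*\Phi=\Lambda(\Lambda I+k_S^*k_S)^{-1}$, and
\begin{itemize}
\item[(a)] $\rho_S(g)^2=\|g(I-\Phi^*\Phi)^{1/2}\|_2^2+\|P_-(g\Phi^*)\|_2^2$;
\item[(b)] under A\ref{A2}, $\sum_{i\in S}\rho_S(k_i)^2\le q\Lambda\log(1+sM^2/\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first identity follows from $\Phi^*\Phi=k_S^*(k_Sk_S^*+\Lambda I)^{-1}k_S$. With $d=cG$, the objective defining $\rho_S$ equals $\|g\|_2^2-2\operatorname{Re}\langle d,g\Phi^*\rangle+\|d\|_2^2$. As $c$ ranges over $H^\infty$, $d$ ranges over a subset of $H^2$ that contains all polynomials. Hence
\[
\rho_S(g)^2=\|g\|_2^2-\|P_+(g\Phi^*)\|_2^2,
\]
which is (a). Next, $k_S\Phi^*=G-\Lambda(G^{-1})^*$, so $P_+(k_S\Phi^*)=G-\Lambda(G(0)^{-1})^*$. Put $\Sigma=G(0)G(0)^*$. Using $\int|G|_F^2dm=\int|k_S|_F^2dm+\Lambda s$ and $1-1/x\le\log x$, we obtain
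\[
\sum_{i\in S}\rho_S(k_i)^2=\Lambda\tr(I-\Lambda\Sigma^{-1})\le\Lambda\log\det(\Sigma/\Lambda)
=\Lambda\int\log\det(I_q+k_S^*k_S/\Lambda)\,dm .
\]
The integrand is at most $q\log(1+|k_S|_F^2/\Lambda)$, and Jensen's inequality gives (b).
\end{proof}

From now on let $1/r=1/2-1/p$, so that $\|gD\|_2\le\|g\|_p\|D\|_r$. Let $C_p<\infty$ be the norm of $P_+$ on $1\times q$ functions in $L^p$ (Fact \ref{f:max}).

\begin{lemma}\label{l:unif}
Under A\ref{A1} and A\ref{A3}, $\sup_{\|g\|_p\le1}\big(\rho_n(g)-\rho_\infty(g)\big)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The seminorms $\rho_n$ do not depend on the choice of shocks, apart from the rotation of $g$, which preserves $\|g\|_p$. So we may take $k_i\in H^2$. Then $\rho_n(g)^2=\|P_-g\|_2^2+\rho_n(P_+g)^2$, and therefore $\rho_n(g)-\rho_\infty(g)\le\rho_n(P_+g)-\rho_\infty(P_+g)$. It suffices to consider $g\in H^p$ with $\|g\|_p\le1$.

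Let $\eta>0$. By A\ref{A1} and dominated convergence, there is $n_1$ such that the function $\Phi$ for $S=\{1,\dots,n_1\}$ satisfies $\|(I-\Phi^*\Phi)^{1/2}\|_r\le\eta$. Choose a trigonometric polynomial $T$, of degree $J$ say, with $\|\Phi^*-T\|_r\le\eta$. Write $g=g_0+z^Jg_1$, where $g_1=P_+(z^{-J}g)$. Then $g_0$ is a polynomial of degree less than $J$ with $\|g_0\|_2\le1$, and $\|g_1\|_p\le C_p$. Since $z^Jg_1T\in H^2$, Lemma \ref{l:wiener}(a) gives $\rho_{n_1}(z^Jg_1)\le2C_p\eta$. Hence, for $n\ge n_1$,
\[
\rho_n(g)-\rho_\infty(g)\le\rho_n(g_0)-\rho_\infty(g_0)+4C_p\eta .
\]
The functions $g_0$ lie in a compact set, on which $\rho_n\to\rho_\infty$ uniformly by Dini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\alpha\in(0,1)$ so small that $\alpha'=2(3\alpha)^{1/r}$ satisfies
\[
(1+2C_p)M\alpha'\le\epsilon/2,\qquad 2\sqrt q\,\alpha'\le\epsilon .
\]
Note that $\alpha\le\alpha'$, and that $\|D\|_r\le\alpha'$ whenever $\|D\|_\infty\le2$ and $\|D\|_1\le6\alpha$. With $\delta=\delta(q,\alpha)$ from Theorem \ref{thm:rank}, put
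\[
\lambda=\kappa/\alpha^2,\qquad\Lambda=\lambda/\delta^2 .
\]

\emph{Construction of the shocks.} Write $k=k^n$, and let $G_\lambda$ and $G_\Lambda$ be the real factors of $kk^*+\lambda I$ and $kk^*+\Lambda I$. Put $\Phi=G_\Lambda^{-1}k$. By Lemma \ref{l:wiener}, \eqref{eq:large} and $\Lambda\ge1/\alpha$,
\[
\|I-\Phi^*\Phi\|_1=\int\frac{\Lambda\,dm}{\Lambda+\mu_q(f^n_\chi)}\le\frac1\Lambda\le\alpha .
\]
The function $W=G_\Lambda^{-1}G_\lambda$ is real and belongs to $H^2$. Its squared singular values on $\T$ are the eigenvalues of $(kk^*+\Lambda I)^{-1}(kk^*+\lambda I)$. As $k$ has $q$ columns, $W\in\Sch$ and $\sigma_{q+1}(W)\le\sqrt{\lambda/\Lambda}=\delta$. Theorem \ref{thm:rank} and Fact \ref{f:io} give real $B,A\in\Sch$, of sizes $n\times q$ and $q\times n$, with $\|W-BA\|_1\le\alpha$. Define
\[
a=AG_\lambda^{-1},\qquad\phi=ak .
\]
Then $\|a\|_\infty\le\lambda^{-1/2}$. Since $G_\lambda^{-1}k$ is a contraction and $\Phi=WG_\lambda^{-1}k$, we have $\|\phi\|_\infty\le1$ and $\|\Phi-B\phi\|_1\le\alpha$. In particular $\hat u$ has bounded spectral density. Pointwise,
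\[
1-\sigma_q(\phi)\le1-\sigma_q(B\phi)\le|I-\Phi^*\Phi|+|\Phi-B\phi| .
\]
Let $U=\phi(\phi^*\phi)^{-1/2}$ where $\phi$ is invertible, and $U=I_q$ elsewhere. This is a rotation, and $|U-\phi|\le2(1-\sigma_q(\phi))$. Hence $\|U-\phi\|_1\le4\alpha$. Moreover,
\[
|U^*-\Phi^*B|=|I-\Phi^*BU|\le|I-\Phi^*\Phi|+|\Phi-B\phi|+|\phi-U|,
\]
so that $\|U^*-\Phi^*B\|_1\le6\alpha$. Consequently
\begin{equation}\label{eq:Ur}
\|U-\phi\|_r\le\alpha',\qquad\|U^*-\Phi^*B\|_r\le\alpha' .
\end{equation}

\emph{Two estimates.} Let $g\in L^p$ be a $1\times q$ function. Because $B$ is a causal contraction, $\|P_-(g\Phi^*B)\|_2\le\|P_-(g\Phi^*)\|_2$. Lemma \ref{l:wiener}(a) and \eqref{eq:Ur} then give
\begin{equation}\label{eq:K1}
\|P_-(gU^*)\|_2\le\rho_n(g)+\alpha'\|g\|_p .
\end{equation}
Also, $\tilde u_t-\hat u_t=(U-\phi)(L)u_t-a(L)\xi_t^n$, and the last term has spectral density at most $(\kappa/\lambda)I=\alpha^2I$. Thus
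\begin{equation}\label{eq:K2}
\|g(L)(\tilde u_t-\hat u_t)\|\le2\alpha'\|g\|_p .
\end{equation}
Taking for $g$ the $q$ coordinate vectors in \eqref{eq:K2} proves (i).

\emph{Forecasts.} Put $g_{ih}=z^{-h}k_i$, so that $\chi_{i,t+h}=g_{ih}(L)u_t$. Then
\[
\chi_{i,t+h}-\hat\chi_{i,t+h|t}=\big[P_-(g_{ih}U^*)\big](L)\,\tilde u_t+\big[P_+(g_{ih}U^*)\big](L)\,(\tilde u_t-\hat u_t).
\]
We have $\|g_{ih}\|_p\le M$ and $\|P_+(g_{ih}U^*)\|_p\le C_pM$. By \eqref{eq:K1} and \eqref{eq:K2}, for all $i\in\mathbb N$ and $h\ge0$,
\begin{equation}\label{eq:final}
\max\big\{\|P_-(g_{ih}U^*)\|_2,\ \|\chi_{i,t+h}-\hat\chi_{i,t+h|t}\|\big\}\le\rho_n(g_{ih})+\epsilon/2 .
\end{equation}
Together with \eqref{eq:compete}, this proves (iii).

\emph{Exceptional series.} Let $N$ be the largest integer $s\ge0$ with $s\epsilon^2/16\le q\Lambda\log(1+sM^2/\Lambda)$. Let $S$ be the set of $i\le n$ with $\rho_n(k_i)>\epsilon/4$. Since $\rho_n\le\rho_S$, Lemma \ref{l:wiener}(b) gives $\#S\le N$. For the other indices, (ii) follows from \eqref{eq:final} with $h=0$.

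\emph{The infinite panel.} Under A\ref{A3}, Lemma \ref{l:unif} shows that for large $n$ we have $\rho_n(g_{ih})\le\rho_\infty(g_{ih})+\epsilon/4$ for all $i$ and $h$. The bound in \eqref{eq:final} is then at most $\rho_\infty(g_{ih})+3\epsilon/4$. Since $\rho_\infty\le\rho_{n'}$, (iii) holds for every $n'$. Since $\rho_\infty\le\rho_S$ for every finite $S$, the counting argument shows that $\rho_\infty(k_i)>\epsilon/4$ for at most $N$ indices $i\in\mathbb N$. This gives (ii).
\end{proof}

\begin{remark}
The construction returns the Wold innovations whenever they can be obtained by causal averaging. Suppose that $k_i\in H^2$ for all $i$, and that each coordinate of $u_t$ is a mean square limit of causal filters $c_j(L)y_t^{n_j}$ with $\|c_j\|_2\to0$. This is the situation in the proof of Theorem 2 of \citet{Ge25}. By \eqref{eq:compete}, $\rho_n\le\alpha'$ on the coordinate vectors for large $n$. By \eqref{eq:K1}, the non-causal part of $U^*$ has norm at most $\epsilon$ in $L^2$ with the Frobenius norm. The same holds for $U$ by \eqref{eq:Ur}, since $\phi$ is causal. So $U$ is within $2\epsilon$ of a constant real matrix, which in turn is within $2\epsilon$ of an orthogonal matrix $O$. Hence $\|\tilde u_t-Ou_t\|\le4\epsilon$.
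\end{remark}

Theorem \ref{thm:main} also justifies an estimator that requires no knowledge of the construction. Let $\mathcal C_{n,\ell}$ be the set of filters $C=ba$, where $b$ and $a$ are real $n\times q$ and $q\times n$ matrix polynomials of degree at most $\ell$ with coefficient entries in $[-\ell,\ell]$. Let $\hat C$ be a minimiser of
\[
\sum_{t=2\ell+1}^T|y_t^n-C(L)y_t^n|^2\qquad\text{over }C\in\mathcal C_{n,\ell}.
\]
These are the one-sided dynamic principal components of \citet{PSY19}, except that we fit the $q$ components jointly and bound the coefficients. For non-random $C$, put $R_n(C)=\|\chi_t^n-C(L)y_t^n\|^2$.

\begin{corollary}\label{c:odpc}
Suppose that A\ref{A1} and A\ref{A2} hold, and that the sample autocovariances of $(y^n_t)$ converge in probability to the true ones for every $n$. Then, for every $\epsilon>0$,
\[
\lim_{n\to\infty}\ \limsup_{\ell\to\infty}\ \limsup_{T\to\infty}\ \mathbb P\big(n^{-1}R_n(\hat C)>\epsilon\big)=0 .
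\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with tolerance $\eta$. Let $b$ have rows $P_+(k_iU^*)$ for the non-exceptional indices and zero rows otherwise. Then $R_n(ba)\le n\eta^2+NM^2$. Since $\hat u$ has bounded spectral density, we may truncate $b$ to a polynomial at arbitrarily small cost. We may then replace $a$ by its Fej\'er means, which converge boundedly a.e. For all large $\ell$ this gives $C_0\in\mathcal C_{n,\ell}$ with $R_n(C_0)\le n\eta^2+NM^2+1$.

Let $Q(C)=\|y_t^n-C(L)y_t^n\|^2$. For $C\in\mathcal C_{n,\ell}$,
\[
Q(C)=R_n(C)+\|\xi_t^n\|^2-2\int\tr(Cf_\xi^n)\,dm .
\]
Since $C$ has rank at most $q$, we have $|\tr(Cf_\xi^n)|\le\sqrt{q\kappa}\,|C(f_\xi^n)^{1/2}|_F$. The integral is therefore at most $\sqrt{q\kappa R_n(C)}$ in modulus. The sample criterion divided by $T$ converges in probability to $Q$, uniformly on the bounded set $\mathcal C_{n,\ell}$. With probability tending to one, $Q(\hat C)\le Q(C_0)+1$, and then
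\[
R_n(\hat C)^{1/2}\le R_n(C_0)^{1/2}+2\sqrt{q\kappa}+1 .
\]
Choose $\eta^2<\epsilon$. As $N$ does not depend on $n$, the claim follows.
\end{proof}

Consistency is thus preserved when dynamic principal components are made one-sided. Their rate is not.

\begin{proposition}\label{p:lower}
For every $q\ge1$ there is a model satisfying A\ref{A1} and A\ref{A2} with the following property. For every multiple $n$ of $q+1$, some two-sided filter of rank $q$ has $n^{-1}R_n=q/n$, whereas every real $C\in H^2$ of rank at most $q$ has
\[
n^{-1}R_n(C)\ge\frac{n^{-1/(q+1)}}{2(q+1)^3}-\frac1n .
\]
\end{proposition}

\begin{proof}
Partition $\T$ into conjugation-invariant sets $E_0,\dots,E_q$ of equal measure. On $E_l$, let $F$ be the matrix $I_{q+1}$ with column $l$ deleted, where rows and columns are numbered from $0$. Let $k_i$ be row $i\bmod(q+1)$ of $F$, and let $\xi$ be orthonormal white noise. For $n=(q+1)s$ we have $k^n=\sqrt s\,ZF$, where the columns of $Z$ are the normalised indicators of the $q+1$ groups. Thus $(k^n)^*k^n=sI_q$, and the filter $k^n(k^n)^*/s$ has $R_n=q$.

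Let $C$ be causal of rank at most $q$, and put $R=R_n(C)=\int(|(I-C)k^n|_F^2+|C|_F^2)\,dm$. Let $D_l$ be column $l$ of $D=I_{q+1}-Z'CZ$. Then
\[
\int_{\T\setminus E_l}|D_l|^2dm\le R/s,\qquad\int_{E_l}|D_l|^2dm\le2+2R .
\]
By subharmonicity of $\log|D_l|$, and Jensen's inequality on each of the two sets,
\[
|D_l(0)|^2\le(q+1)(R/s)^{q/(q+1)}(2+2R)^{1/(q+1)}\le2(q+1)(1+R)s^{-q/(q+1)} .
\]
The matrix $Z'C(0)Z$ is singular, so $|D(0)|_F\ge1$. Summing over $l$ gives $1+R\ge s^{q/(q+1)}/(2(q+1)^2)$, which implies the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under an integrability bound on the individual spectra, the gap in the spectral eigenvalues is by itself enough to make the GDFM one-sided with its own number of shocks, up to an arbitrarily small error and a bounded number of series. Minimum phase conditions matter if one insists on the Wold innovations or on zero error. They are not needed to extract $q$ shocks in real time, to trace their causal effects on almost all of the panel, or to forecast with them.

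The result is qualitative in one respect. Each step of the induction on $q$ costs at least an exponential, so the proof gives no useful bound on $N$ and no useful rate in Corollary \ref{c:odpc}. Proposition \ref{p:lower} shows that no general rate can be better than $n^{-1/(q+1)}$. Whether a polynomial rate always holds remains open.

\appendix
\section{Background: Hardy Space Theory}

\begin{fact}[Spectral Factorisation; \citealp{WM57,RR85}]\label{f:sf}
Let $f\in L^1$ be a matrix function with $f\ge\lambda I$ for some $\lambda>0$. There is a unique outer $G\in H^2$ with $GG^*=f$ and $G(0)$ positive definite. It satisfies $G^{-1}\in H^\infty$, $\|G^{-1}\|_\infty\le\lambda^{-1/2}$ and $\log|\det G(0)|^2=\int\log\det f\,dm$.
\end{fact}

By uniqueness, $G$ is real if $f$ is real.

\begin{fact}[Inner--Outer Factorisation; \citealp{RR85}]\label{f:io}
Every $V\in\Sch_q$ is a product $BA$ with $B,A\in\Sch$, where $B$ has $q$ columns. If $V$ is real, $B$ and $A$ can be chosen real.
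\end{fact}

Indeed, by the Beurling--Lax theorem, the closure $\mathcal M$ of $VH^2$ equals $BH^2$, where the columns of the inner function $B$ form an orthonormal basis of $\mathcal M\ominus z\mathcal M$. Their number is the rank of $V$. Take $A=B^*V$ and pad with zeros. If $V$ is real, $\mathcal M\ominus z\mathcal M$ is invariant under conjugation of coefficients and so has a real orthonormal basis.

\begin{fact}[Maximal and Projection Theorems; \citealp{Ga07}, Chapters I and III]\label{f:max}
For $0\le F\in L^1$ and $C_0\ge1$, let $F^\sharp(z)$ be the supremum of $\int F|\beta_w'|\,dm$ over all $w$ in the unit disc with $|z-w|\le C_0(1-|w|)$. Then $m(F^\sharp>x)\le C\|F\|_1/x$, where $C$ depends only on $C_0$. Moreover, $P_+$ is bounded on $L^p$ for $1<p<\infty$.
\end{fact}

\begin{fact}[Propagation of Smallness]\label{f:montel}
Let $r_0>0$, and let $W_\nu\in\Sch$ be functions of arbitrary sizes. Suppose that $\sup_{E_\nu}|W_\nu|\to0$, where $E_\nu$ is either $[-1/2,1/2]$ or a disc of radius $r_0$ in the unit disc. Then $|W_\nu|\to0$ locally uniformly in the unit disc, and each Taylor coefficient of $W_\nu$ tends to zero in norm.
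\end{fact}

To see this, apply Montel's theorem to the scalar functions $x_\nu^*W_\nu x_\nu'$, for arbitrary unit vectors $x_\nu$ and $x_\nu'$. Every subsequential limit vanishes on a segment or a disc, and hence identically. The statement on Taylor coefficients follows from Cauchy's estimates.

\end{document}
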